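# How much of a graph determines a diffusion: tight worst-case bounds for subgraph sampling and heat kernel PageRank

Claude

*Autonomous unpublished manuscript*

**Local clustering ranks the nodes near a seed by a diffusion, the end-point distribution of a random walk that has length $k$ with probability $w_k$. On a massive graph, one would like to sample a small subgraph first and run the diffusion there. We find how large a subgraph of an undirected, unweighted graph must be to fix the diffusion within degree-normalized error $\epsilon$, whatever the rest of the graph looks like. One greedy sampling rule, the same for all $w$, needs at most $2\kappa(w)/\epsilon$ edges, where $\kappa(w)=\sum_{j\ge1}\max_{k\ge j}w_k$. For every $w$ with finite $\kappa(w)$ and all sufficiently small $\epsilon$, this is optimal in the worst case up to an absolute constant. If $\kappa(w)$ is infinite, no bound $O(1/\epsilon)$ holds. For heat kernel PageRank, the worst-case size is $\Theta\big(\epsilon^{-1}\sqrt{\min\{t,\log(2+\epsilon^{-2}t^{-1})\}}\big)$, uniformly over temperatures $t\ge1$ and errors $\epsilon\le1/3$. These bounds also give the query complexity of local algorithms that never err. Finally, we reduce heat kernel PageRank to a single PageRank computation. In a model with exact nearly-linear-time Laplacian solves, this gives expected time $\epsilon^{-1-o(1)}$ at every temperature.**

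Many networks are too large to be read in full, and an analyst often cares about only one community in them. Local clustering looks for that community by exploring outward from a seed node. Its main tool is a diffusion, which spreads probability from the seed along random walks. Spielman and Teng used walks of fixed length¹. Andersen, Chung and Lang used PageRank, in which the length is geometric². Chung introduced heat kernel PageRank, in which the length is Poisson with mean $t$, the temperature³.

The local cost of PageRank is now well understood. Degree-normalized error $\epsilon$ takes $\Theta(1/\epsilon)$ graph queries in the worst case⁴. Following the active-set methods of Wei and Yang⁵ and of Cui, Wei and Yang⁴, Li et al. obtained running time $\epsilon^{-1-o(1)}$ for every mean walk length, with idealized linear solves⁶. These methods use the fact that a geometric length is memoryless, so that mass can be handled without regard to when it arrived.

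Other diffusions lack this property, and the standard bounds for them grow with the walk length. The deterministic heat kernel algorithm of Kloster and Gleich has a bound exponential in $t$ ⁷. Randomized methods, under somewhat different error criteria, either restrict $t$ or pay at least a factor $t$ ⁸⁻¹⁰.

Lu, Wahlström and Nehorai proposed to separate exploration from diffusion¹¹. They grow a subgraph greedily, without reference to the temperature, and then discard every walk that leaves it. Their error analysis concerns short walks in a model where edges between communities are random. Their proposal raises three questions about arbitrary graphs. How large must the subgraph be? How does its size depend on the diffusion? Is anything lost by choosing it before the diffusion is known?

In this paper, we answer these questions for subgraphs that determine the diffusion regardless of the unsampled part of the graph. We first give a greedy sampler and bound its error for all diffusions at once. We then sharpen the bound for the heat kernel, using an inequality that limits how briefly heat can peak at a node. Our main results, Theorems 3 and 4, show that these bounds cannot be improved, even by choosing the subgraph with full knowledge of the graph and the diffusion. We close with an algorithm for heat kernel PageRank whose running time does not depend on $t$, and apply it to local clustering.

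## Preliminaries

Graphs are finite, undirected, simple and without isolated nodes, unless stated otherwise. They need not be connected. We write $d_v$ for the degree of $v$, $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and $\partial(S)$ for the set of edges leaving $S$. The letters $c,C$ denote positive absolute constants, and logarithms are natural.

Let $P$ be the transition matrix of the simple random walk and let $L=I-P$. Both are self-adjoint for the inner product $\langle f,f'\rangle=\sum_v d_vf(v)f'(v)$, and all norms use the same weights. Their principal submatrices on $S$ are $P_S$ and $L_S$.

Fix a seed $s$. The degree-normalized distribution of the walk after $k$ steps is

$$p_k(v)=\frac{P^k(s,v)}{d_v}=\frac{P^k(v,s)}{d_s},\qquad\text{so that}\qquad p_k=P^kp_0. \tag{1}$$

A *diffusion* is given by a probability distribution $w=(w_0,w_1,\dots)$, and its vector is $u_w=\sum_kw_kp_k$. Heat kernel PageRank and PageRank with mean walk length $t$ are, after division by degrees,

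$$h_t=\sum_k e^{-t}\frac{t^k}{k!}\,p_k,\qquad g_t=\sum_k\alpha(1-\alpha)^kp_k,\quad \alpha=\frac1{t+1}. \tag{2}$$

For $S\ni s$, a superscript $S$ means that walks which ever leave $S$ are discarded. Thus $p_k^S=P_S^kp_0$ and $h_t^S=e^{-tL_S}p_0$, extended by zero outside $S$. Comparing coefficients gives

$$g_t-g_t^S=\frac1t\int_0^\infty e^{-r/t}\,(h_r-h_r^S)\,dr. \tag{3}$$

As in Lu et al., a sampled subgraph comes with the true degrees of its nodes. Let $Q$ be a set of edges of $G$. A graph $G'$ is *compatible* with $Q$ if it contains $s$ and $Q$, and gives $s$ and all endpoints of $Q$ the same degrees as $G$ does. We say that $Q$ *determines $u_w$ within $\epsilon$* if

$$|u'_w(v)-u_w(v)|\le\epsilon \tag{4}$$

for every compatible $G'$ and every node $v$ of either graph. Here $u'_w$ is computed in $G'$, and a node has value zero in a graph that does not contain it. Let $M(w,\epsilon)$ be the least number such that, for every graph and seed, some set of at most that many edges determines $u_w$ within $\epsilon$. For the heat kernel we write $M_t(\epsilon)$.

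A *local algorithm* initially knows only $s$. It may query the degree or the $i$th neighbor of any node it has seen, and its output is zero on unseen nodes. Suppose that it is always accurate within $\epsilon/2$, whether or not it uses randomness. Any run on $G$ is also a possible run on every graph compatible with the edges it revealed, once adjacency lists are suitably ordered. Those edges therefore determine $u_w$ within $\epsilon$, and the algorithm needs at least $M(w,\epsilon)$ queries in the worst case.

## Sampling a local subgraph

The sampler of Lu et al. scores an outside node by the fraction of its edges that lead into the current set. Algorithm 1 uses the same score, with each edge weighted by a potential at its inner end.

> **Algorithm 1: Subgraph sampling with weighted scores**
>
> **Input:** seed $s$, volume budget $\zeta\ge d_s$
>
> **Output:** node set $S$
>
> 1. Set $S\leftarrow\{s\}$.
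> 2. If no edge leaves $S$, return $S$.
> 3. Solve $L_S\,o=p_0-1/\zeta$ on $S$, and set $o=0$ outside $S$.
> 4. Give each outside neighbor $v$ of $S$ the score $d_v^{-1}\sum_{x\in S,\,x\sim v}o(x)$.
> 5. If no score exceeds $1/\zeta$, return $S$. Otherwise add every node whose score does, and go to step 2.

This growth rule is a known object. It computes the divisible sandpile¹², in which node $v$ keeps mass $d_v/\zeta$ and passes on the excess. The same object underlies 2-norm flow diffusion¹³ and is the zero-teleportation form of active-set PageRank⁴,⁵. Our concern is what it reveals about other diffusions. The relevant parameter is the mass of the least decreasing majorant of $w_1,w_2,\dots$:

$$\kappa(w)=\sum_{j\ge1}\ \max_{k\ge j}w_k. \tag{5}$$

It is at most $1$ for PageRank, of order $\sqrt t$ for the heat kernel with $t\ge1$, and equal to $k$ for a walk of exactly $k$ steps.

**Theorem 1** *Algorithm 1 makes at most $3\zeta$ queries and returns a set $S$ with $\mathrm{vol}(S)\le\zeta$. For every diffusion $w$ and every node $v$,*

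$$0\le u_w(v)-u_w^S(v)\le\frac2\zeta\,\min\{\kappa(w),\ 3(1+\log\zeta)\}. \tag{6}$$

Appendix A contains the proof, which uses classical tools. The first bound is a form of Hopf's maximal lemma¹⁴. The second combines the filling scheme¹⁵ with the Rota–Starr inequality¹⁶,¹⁷, applied with an exponent near 1 as in Norris, Peres and Zhai¹⁸.

Let $Q$ consist of the at most $\zeta$ edges that meet $S$. On any compatible graph, Algorithm 1 returns the same $S$, and $u_w^S$ is unchanged. Hence $Q$ determines $u_w$ within the right side of (6). If instead $d_s>\zeta$, then (1) shows that the empty set determines $u_w$ within $(1-w_0)/\zeta\le\min\{1,\kappa(w)\}/\zeta$. It follows that

$$M(w,\epsilon)\le 2\kappa(w)/\epsilon, \tag{7}$$

and that one subgraph with $O(\epsilon^{-1}\log(2/\epsilon))$ edges determines all diffusions within $\epsilon<1$.

## Heat kernel PageRank in the sampled subgraph

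For the heat kernel, both terms in (6) can be too large. The reason is that heat cannot peak for an arbitrarily short fraction of the elapsed time.

**Lemma 1** *Let $f_1,f_2$ be positive functions on a finite connected loopless multigraph, and put*

$$\psi(r)=\log\frac{\|f_1\|_2\,\|f_2\|_2}{\langle f_1,e^{-rL}f_2\rangle}.$$

*Then $\psi(r)\ge0$ and $r^2\psi''(r)\le8\psi(r)$ for all $r>0$.*

Sağlam proved a related near log-convexity statement in discrete time¹⁹. Our proof adapts the Cramér–Rao argument behind thermodynamic uncertainty relations²⁰ to a walk weighted at both ends. The lemma implies that any subgraph that is good for PageRank is nearly as good for the heat kernel.

**Lemma 2** *Let $S\ni s$ and $t>0$. Let $\beta\le1$ be the maximum of $e^{-tL/2}(x,x)/d_x$ over the component of $s$. If $\delta=h_t(v)-h_t^S(v)$ is positive, then*

$$\delta\le65\sqrt{1+\log(2\beta/\delta)}\ \big(g_t(v)-g_t^S(v)\big). \tag{8}$$

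**Theorem 2** *The set $S$ returned by Algorithm 1 satisfies, for every $t>0$ and every node $v$,*

$$0\le h_t(v)-h_t^S(v)\le\frac C\zeta\sqrt{\min\{t,\ \log(2+\zeta^2/t)\}}. \tag{9}$$

The two lemmas and the theorem are proved in Appendix B. In particular, one subgraph with $O(\epsilon^{-1}\sqrt{\log(2/\epsilon)})$ edges determines heat kernel PageRank at all temperatures, without any community model.

## Optimality of the sampled subgraph

We now show that $\kappa(w)$ is the correct parameter for every diffusion. Define

$$\kappa_n(w)=\sum_{j=1}^n\max_{j\le k\le n}w_k,$$

which increases to $\kappa(w)$ as $n\to\infty$.

**Theorem 3** *For every diffusion $w$, every $n\ge1$ and every $0<\epsilon\le\kappa_n(w)(8n)^{-n-4}$, we have $M(w,\epsilon)\ge c\,\kappa_n(w)/\epsilon$. Consequently,*

$$c\,\kappa(w)\le\liminf_{\epsilon\to0}\epsilon M(w,\epsilon)\le\limsup_{\epsilon\to0}\epsilon M(w,\epsilon)\le2\kappa(w). \tag{10}$$

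The proof is in Appendix C. A diffusion is thus determined by $O(1/\epsilon)$ edges exactly when $\kappa(w)$ is finite. In that case, a sampler designed for $w$ gains at most an absolute constant over Algorithm 1, in the worst case and as $\epsilon\to0$. Taking a walk of fixed length $n\approx c\log\epsilon^{-1}/\log\log\epsilon^{-1}$ also shows that our bound for all diffusions together is tight up to a factor $O(\log\log\epsilon^{-1})$.

For the heat kernel, we obtain the answer with no relation imposed between $t$ and $\epsilon$.

**Theorem 4** *For all $t\ge1$ and $0<\epsilon\le1/3$,*

$$\frac{c\sqrt\Lambda}{\epsilon}\le M_t(\epsilon)\le\frac{C\sqrt\Lambda}{\epsilon},\qquad \Lambda=\min\Big\{t,\ \log\Big(2+\frac1{\epsilon^2t}\Big)\Big\}. \tag{11}$$

*The upper bound is attained by Algorithm 1, or by the empty set when $d_s$ exceeds the budget.*

The proof is in Appendix D. Relative to PageRank, the required size grows like $\sqrt t$ until $t\approx\log\epsilon^{-1}$. It stays of order $\sqrt{\log\epsilon^{-1}}$ over a polynomially long range of temperatures, and returns to a constant at $t\approx\epsilon^{-2}$.

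Both lower bounds use the same mechanism. The seed sends weak pulses to many places at prescribed times. The unsampled part of the graph can be rewired to delay these pulses by different amounts, so that many of them reach one node together. Timed release of mass also drives Ornstein's counterexample to the $L^1$ maximal inequality²¹ and Tao's version of it for the free group²². Here the rewiring must remain possible whichever edges have been sampled.

## Computational complexity

Algorithm 1 may solve up to $\zeta$ linear systems. When only one temperature is needed, Lemma 2 permits a faster choice of subgraph.

> **Algorithm 2: Heat kernel PageRank from one PageRank vector**
>
> **Input:** seed $s$, temperature $t>0$, error $0<\epsilon<1$
>
> **Output:** vector $\hat h$
>
> 1. If $d_s>1/\epsilon$, return $0$.
> 2. Set $\eta\leftarrow\epsilon\big/\big(400\sqrt{1+\log(4/\epsilon)}\big)$.
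> 3. Compute $\hat g$ with $|\hat g(v)-g_t(v)|\le\eta$ for all $v$.
> 4. Set $S\leftarrow\{s\}\cup\{v:\hat g(v)>2\eta\}$.
> 5. Return $\hat h$, supported on $S$, with $\|\hat h-h_t^S\|_2\le\epsilon^2/2$.

For step 3 we use Theorem 1.2 of Li et al.⁶, which computes such a vector in expected time $\eta^{-1-o(1)}$, independently of $t$. In their model, arithmetic operations and queries have unit cost. A symmetric, positive definite, diagonally dominant system with nonpositive off-diagonal entries (an SDDM system) is solved exactly at nearly linear cost. For step 5 we use rational approximation²³, following Orecchia, Sachdeva and Vishnoi²⁴.

**Theorem 5** *Algorithm 2 returns $\hat h$ with $|\hat h(v)-h_t(v)|\le\epsilon$ for all $v$. It uses at most one PageRank computation and $O(\log(2/\epsilon))$ SDDM solves on a set of volume $O(\epsilon^{-1}\sqrt{\log(2/\epsilon)})$. In the model above, its expected running time is $\epsilon^{-1-o(1)}$, uniformly in $t$.*

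See Appendix E for the proof.

## Finding a local cluster

Kwok and Lau²⁵ and Andersen, Oveis Gharan, Peres and Trevisan²⁶ showed that a polynomial loss in volume removes the logarithm from the local Cheeger bound. Their running times contain a power of $1/\phi$, where $\phi$ is the conductance of the target. The PageRank method of Li et al.⁶ has no such factor, but its conductance bound retains the logarithm. Algorithm 2 gives both advantages.

**Theorem 6** *Let $0<\gamma\le1$, $\sigma\ge2$ and $1/\sigma\le\phi\le1$. Suppose that $\mathrm{vol}(U)\le\sigma$ and $|\partial(U)|\le\phi\,\mathrm{vol}(U)$. Run Algorithm 2 with $t=\gamma\log\sigma/(8\phi)$ and $\epsilon=\sigma^{-1-\gamma}/8$. For all seeds in a subset of $U$ with at least half its volume, a sweep over $|\hat h|$ finds a nonempty set $A$ with*

$$\frac{|\partial(A)|}{\mathrm{vol}(A)}\le C\sqrt{\phi/\gamma},\qquad \mathrm{vol}(A)\le C\sigma^{1+\gamma}\sqrt{\log\sigma}. \tag{12}$$

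*In the model of Theorem 5, the expected running time is $\sigma^{1+\gamma+o(1)}$.*

The proof is in Appendix F. The ratio in (12) is the conductance of $A$ whenever $A$ has at most half the volume of the graph.

## Conclusion and discussion

We showed that sampling a subgraph before running a diffusion is sound on every undirected, unweighted graph. One sampling rule is asymptotically optimal, in the worst case, for every diffusion with finite $\kappa(w)$. For the heat kernel it is optimal uniformly in the temperature $t\ge1$. The sample cannot in general be a constant multiple of $1/\epsilon$ in size: over all temperatures, the extra factor is $\Theta(\sqrt{\log\epsilon^{-1}})$.

Our lower bounds use graphs of unbounded degree, and they concern determining subgraphs and algorithms that never err. They do not apply to algorithms that may fail with small probability, or to a subgraph that happens to be accurate without certifying it. Smaller bounds may hold there. Indeed, Spector and Stockdale recently improved on the corresponding use of Hopf's lemma for the Euclidean heat maximal function²⁷. We also leave open the $\log\log$ gap for all diffusions together.

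## Appendix

### A Proof of Theorem 1

*Proof* Put $\eta=1/\zeta$. For the current $S$ and $o$, let $\nu=p_0-Lo$. Then $\langle\nu,1\rangle=1$ and $\nu=\eta$ on $S$. Outside $S$, $\nu=Po$ is the score.

We claim that $o\ge0$ and $\mathrm{vol}(S)\le\zeta$ throughout. Initially $o(s)=1/d_s-\eta\ge0$. If $o\ge0$, then $\nu\ge0$, and $\nu\ge\eta$ on the enlarged set $S'$. So $\mathrm{vol}(S')\le\zeta$. If an edge leaves the connected set $S'$, then $L_{S'}^{-1}=\sum_kP_{S'}^k$ is nonnegative. The next potential satisfies $L_{S'}(o'-o)=\nu-\eta\ge0$, so $o'\ge o$. This proves the claim. The algorithm reads only the edges meeting $S$ and the degrees of their endpoints, which gives the query bound.

If the algorithm stops in step 2, no walk is discarded. Otherwise it ends with

$$p_0=\nu+Lo,\qquad0\le\nu\le\eta,\qquad o\ge0,\qquad o=0\text{ outside }S. \tag{13}$$

*First bound.* Apply $I+P+\dots+P^n$ to (13). For $x\notin S$,

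$$\sum_{k\le n}p_k(x)\le(n+1)\eta+o(x)-P^{n+1}o(x)\le(n+1)\eta.$$

Let $X$ be the walk started at $v$, and let $T$ be its first time outside $S$. By reversibility and the strong Markov property,

$$\delta_k(v):=p_k(v)-p_k^S(v)=\mathbb E_v\big[p_{k-T}(X_T);\,T\le k\big]. \tag{14}$$

Hence $\delta_0=0$ and $\sum_{k\le n}\delta_k(v)\le2n\eta$ for $n\ge1$. With $\bar w_j=\max_{k\ge j}w_k$, summation by parts gives

$$\sum_kw_k\delta_k(v)\le\sum_{n\ge1}(\bar w_n-\bar w_{n+1})\sum_{k\le n}\delta_k(v)\le2\eta\,\kappa(w).$$

*Second bound.* Let $\theta=o/(o+\nu)$, with $0/0=0$. Start a walk at $s$. As long as it is unmarked, mark it with probability $1-\theta(x)$ at each visit to $x$. The normalized probabilities of arriving unmarked satisfy $q_0=p_0$ and $q_{k+1}=P(\theta q_k)$. Since $o+\nu=p_0+Po$, induction gives $\sum_kq_k\le o+\nu$. The walk is therefore marked at $x$ with probability at most $d_x\nu(x)$.

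A walk is marked no later than its exit from $S$. Thus, with $f=1_v/d_v$,

$$\delta_k(v)\le\big\langle\nu,\ \sup_jP^jf\big\rangle.$$

The Rota–Starr inequality¹⁶,¹⁷ states that $\|\sup_jP^{2j}f\|_p\le q\|f\|_p$ for reversible $P$, $f\ge0$, $1<p<\infty$ and $1/p+1/q=1$. Apply it to $f$ and $Pf$, both of norm at most 1. Since $\|\nu\|_q\le\eta^{1-1/q}$, Hölder's inequality yields $\delta_k(v)\le2q\eta^{1-1/q}$. Take $q=1+\log\zeta$ and average over $k$ with weights $w_k$. The case $\zeta=1$ is trivial. ∎

### B Proofs of Lemma 1, Lemma 2 and Theorem 2

*Proof of Lemma 1* We have $\psi\ge0$ because $e^{-rL}$ is a contraction. Fix $T>0$ and put

$$F=\langle f_1,e^{-TL}f_2\rangle,\qquad a_r=e^{-rL}f_1,\qquad b_r=e^{-(T-r)L}f_2.$$

Start the rate-one continuous-time walk from the measure $(d_x)$ and weight each path on $[0,T]$ by $f_1(X_0)f_2(X_T)/F$. This defines a probability measure, under which all expectations below are taken.

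Under this measure, $X$ is a time-inhomogeneous Markov chain. Its law at time $r$ is $d_xa_r(x)b_r(x)/F$, and it jumps along the directed edge $(x,y)$ at rate $b_r(y)/(d_xb_r(x))$. These rates are bounded, as $f_2>0$. The expected flux along $(x,y)$ is

$$J_r(x,y)=a_r(x)b_r(y)/F.$$

Write $\int\!\sum$ for integration over $[0,T]$ and summation over directed edges.

Let $N$ be the number of jumps, so that $\mathbb EN=\int\!\sum J$. The law of $N$ is proportional to the terms of $F=e^{-T}\sum_k\frac{T^k}{k!}\langle f_1,P^kf_2\rangle$. Differentiating $\log F$ twice gives

$$T^2\psi''(T)=\mathbb EN-\operatorname{Var}N. \tag{15}$$

To bound the variance from below, put $W_r(x,y)=\min\{J_r(x,y),J_r(y,x)\}$. Let $Z$ be the sum of $W/J$ over the jumps of $X$, minus its compensator. Then $\mathbb EZ=0$ and $\mathbb EZ^2=\int\!\sum W^2/J$.

Let $n_r(x)$ be the expected number of jumps after time $r$, given $X_r=x$. The martingale of conditional expectations of $N$ changes by $1+n_r(y)-n_r(x)$ at a jump along $(x,y)$. Since $W$ is symmetric,

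$$\mathbb E[ZN]=\int\!\sum W_r(x,y)\big(1+n_r(y)-n_r(x)\big)=\int\!\sum W.$$

The inequality $\operatorname{Var}N\ge2\mathbb E[ZN]-\mathbb EZ^2$ and (15) now give

$$T^2\psi''(T)\le\int\!\sum\frac{(J-W)^2}{J}=\int\!\sum J\,(1-z_1z_2)_+^2, \tag{16}$$

where $z_1=a_r(y)/a_r(x)$ and $z_2=b_r(x)/b_r(y)$.

Let $\omega(z)=z-1-\log z$. We have $(1-z_1z_2)_+\le(1-z_1)_++(1-z_2)_+$ and $(1-z)_+^2\le2\omega(z)$. So the right side of (16) is at most $4\int\!\sum J(\omega(z_1)+\omega(z_2))$. Using $\partial_ra=-La$, $\partial_rb=Lb$ and the jump rates, we compute

$$\frac d{dr}\mathbb E\log a_r(X_r)=-\sum J\,\omega(z_1),\qquad\frac d{dr}\mathbb E\log b_r(X_r)=\sum J\,\omega(z_2).$$

Integration and Jensen's inequality give

$$\int\!\sum J\big(\omega(z_1)+\omega(z_2)\big)=\mathbb E\log\frac{f_1}{b_0}(X_0)+\mathbb E\log\frac{f_2}{a_T}(X_T)\le\log\frac{\|f_1\|_2^2}F+\log\frac{\|f_2\|_2^2}F.$$

The last expression equals $2\psi(T)$. ∎

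*Proof of Lemma 2* Restrict to the component of $s$. As $\delta>0$, it contains $v$ and a node outside $S$. Glue two copies of it along the nodes outside $S$, obtaining a connected multigraph with Laplacian $\tilde L$. Write $x_1,x_2$ for the copies of $x$. If $x\notin S$, they coincide and have degree $2d_x$. Let $\chi_y$ be the indicator of $y$ divided by its new degree.

The walk on the glued graph projects to the original walk. Once it has left $S$, its law is invariant under exchanging the copies. Therefore, for all $r$,

$$h_r(v)-h_r^S(v)=2\langle\chi_{s_1},e^{-r\tilde L}\chi_{v_2}\rangle. \tag{17}$$

Apply Lemma 1 to $f_1=e^{-t\tilde L/4}\chi_{s_1}$ and $f_2=e^{-t\tilde L/4}\chi_{v_2}$. Their squared norms are normalized return probabilities at time $t/2$, and by projection these are at most $\beta$. So $\psi_0:=\psi(t/2)\le\log(2\beta/\delta)$.

Take an interval of length $t/(16\sqrt{1+\psi_0})$ with endpoint $t/2$, on a side where the tangent line of $\psi$ does not rise. Let $\psi^*$ be the maximum of $\psi$ there. On this interval $r\ge t/4$, so $\psi''\le128\psi^*/t^2$. Taylor's formula gives

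$$\psi^*\le\psi_0+\frac{\psi^*}{4(1+\psi_0)}.$$

Hence $\psi^*\le4\psi_0/3$, and then $\psi^*\le\psi_0+1/3$. By (17), the error $h_r(v)-h_r^S(v)$ is at least $e^{-1/3}\delta$ on an interval of the same length inside $[0,17t/16]$. Insert this in (3) and use $16e^{17/16+1/3}<65$. ∎

*Proof of Theorem 2* For $t\ge1$, the Poisson weights are at most $t^{-1/2}$ and decrease after index $\lfloor t\rfloor$, so $\kappa\le2\sqrt t$. For $t<1$ we have $\kappa=1-e^{-t}\le\sqrt t$. Theorem 1 thus bounds the error by $4\sqrt t/\zeta$.

For the other term, we may assume that (13) holds. Then the component of $s$ has volume at least $\zeta$. For the lazy walk on a connected graph, the $k$-step return probability at $x$ exceeds its stationary value by at most $10d_x/\sqrt{k+1}$ ²⁸. Averaging over a Poisson number of steps with mean $t$ gives $\beta\le1/\zeta+10/\sqrt t$.

Theorem 1 gives $g_t-g_t^S\le2/\zeta$. If the error $\delta$ exceeds $1/\zeta$, Lemma 2 therefore yields

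$$\delta\le\frac{130}\zeta\sqrt{1+\log(2+20\zeta/\sqrt t)},$$

which implies (9). ∎

### C Proof of Theorem 3

*Proof* The upper bound is (7). For the lower bound, we construct $G$ so that every small $Q$ has a compatible graph in which a *new* node, one absent from $G$, has value above $\epsilon$. Write $\kappa_n=\kappa_n(w)$.

Suppose first that $w_k\ge\kappa_n/6$ for some $k\in\{1,2,3\}$. Join $s$ by a path of length $k-1$ to the center of a star with $N=\lfloor w_k/(5\epsilon)\rfloor$ leaves. Each leaf has value at least $w_k/(4N)>\epsilon$. If $|Q|<N$, some leaf can be replaced by a new node, and we are done.

Otherwise $n\ge4$. For $1\le i\le\lfloor n/2\rfloor-1$, choose $k_i\in[2i+2,n]$ maximizing $w_k$. Put $a_i=w_{k_i}$, $m_i=k_i-2i\ge2$ and $A=\sum_ia_i$. The terms of $\kappa_n$ with $j\ge4$ sum to at most $2A$. The first three sum to at most $\kappa_n/2+3a_1$. Hence $A\ge\kappa_n/10$.

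*The graph.* Let $\Delta=8n$, and let $B$ be the largest multiple of $\Delta^n$ with $8nB\Delta\le A/\epsilon$. The hypothesis on $\epsilon$ gives $B\ge2\Delta^n$.

The graph $G$ is a tree rooted at $s$. The root has $n_i=\lceil na_i/A\rceil$ children of *type* $i$, and so at most $2n$ children in all. Each child of type $i$ has $B/\Delta^{m_i-2}$ children, and each of those is the root of a complete $\Delta$-ary tree of depth $m_i$.

In a branch of type $i$, call the $B$ nodes at distance $m_i$ from $s$ *hubs*. A hub and the two levels below it form a *block*. The walk goes straight from $s$ to a given hub with probability at least

$$\frac1{2nB}\Big(1-\frac1\Delta\Big)^n\ge\frac7{16nB}. \tag{18}$$

*The rewiring.* Suppose that $|Q|\le nB\Delta/8$. Call a block *light* if at most $\Delta/2$ of its edges are in $Q$. Call type $i$ *good* if $n_i\ge1$ and at least half of its blocks are light. Any other type contains at least $n_iB\Delta/4$ edges of $Q$. Those types therefore have $\sum n_i\le n/2$, and so

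$$\sum_{i\text{ good}}a_i\ge A/2. \tag{19}$$

We link blocks in stages. Stage 0 is a new copy of a block, with hub $z$. To form stage $i$, consider each bottom edge outside $Q$ that is still attached to a block of stage $i-1$. Delete its leaf and join its upper end to the hub of a fresh block. If type $i$ is good, the fresh block is an unused light block of that type. Otherwise it is a new copy. At most $\Delta^{2i}\le B/2$ blocks are needed, so enough are available.

To keep its degree, each hub used in this way drops one edge to a child, chosen outside $Q$. The detached child receives a new pendant neighbor. The resulting graph $G'$ is simple and compatible with $Q$, and (18) still holds in it.

*The value at $z$.* Before the last stage, each hub of a stage has at least $\Delta(\Delta-1)-\Delta/2$ two-step routes to the next stage. Each has probability at least $(\Delta+1)^{-2}$, so their total probability is at least $1-4/\Delta$. The walk from $z$ thus goes straight to some hub of stage $i$, in $2i$ steps, with probability at least $3/4$.

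For good $i$, consider the walks that go straight from $s$ to a hub of stage $i$ and then follow the reversed route to $z$. They have length $k_i$, and they are distinct for distinct $i$. By reversibility, (18) and (19),

$$u_w'(z)\ge\sum_{i\text{ good}}a_i\cdot\frac7{16nB}\cdot\frac3{4(\Delta+1)}>\frac A{8nB\Delta}\ge\epsilon.$$

Therefore $M(w,\epsilon)>nB\Delta/8\ge A/(128\epsilon)$. Letting $\epsilon\to0$ and then $n\to\infty$ gives (10). ∎

### D Proof of Theorem 4

*Proof* For the upper bound, take $\zeta=C_1\sqrt\Lambda/\epsilon$. The minimum in (9) is then at most $\Lambda+\log(C_1^2\Lambda)$. As $\Lambda\ge\log2$, the error is at most $\epsilon$ for a large constant $C_1$. The argument before (7) shows that the sample determines $h_t$.

For the lower bound, first consider a star centered at $s$ with $N=\lfloor1/(3\epsilon)\rfloor$ leaves. Each leaf has value $(1-e^{-2t})/(2N)>\epsilon$, so $M_t(\epsilon)\ge N$. We may therefore assume that $\Lambda$ exceeds a large constant.

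Let $A$ be a large absolute constant, chosen for the three concentration estimates below. The threshold for $\Lambda$ is chosen after $A$. Put

$$\ell=\big\lceil\sqrt{t/\Lambda}\big\rceil,\qquad\tau=t/\ell^2\in[\Lambda/4,\Lambda].$$

Let $D$ be the least positive integer with $48D-3A\sqrt D\ge\tau$. Then $\Lambda/192\le D\le\Lambda/40$. Let $B$ be the largest multiple of $6\cdot2^{9D}$ that is smaller than

$$\big(1280A\sqrt D\,\ell\epsilon\big)^{-1}. \tag{20}$$

Since $2^{9D}\le e^{\Lambda/6}$ and $1/(\ell\epsilon)\ge\sqrt{e^\Lambda-2}$, the number $B$ is at least half of (20).

*The graph.* We first define a tree $H$. The seed has $D$ children $s_j$, indexed by $D<j\le2D$. Put $m_j=8(2D-j)+1$. The node $s_j$ has $B/(6\cdot2^{j+m_j})$ children, an integer because $j+m_j\le9D$. Each of them is the root of a complete binary tree of depth $m_j$. The bottom nodes of these trees are the *hubs of type $j$*, and each hub carries $6\cdot2^j$ pendant leaves. Every type thus has $B$ leaves. The graph $G$ is obtained by replacing each edge of $H$ with a path of length $\ell$.

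*The rewiring.* Suppose that $|Q|\le DB\ell/4$. Call a leaf of $H$ *free* if some edge of its pendant path is outside $Q$. At most $DB/4$ leaves are not free. So at least $D/2$ types, called *good*, have a hub $y_j$ with at least $3\cdot2^j$ free leaves. For every other $j\in\{0,\dots,2D\}$, let $y_j$ be the center of a new star with $6\cdot2^j$ leaves, all free.

For $0\le j<2D$, identify $2^{j+1}$ free leaves of $y_j$ in pairs with free leaves of $y_{j+1}$, using each leaf at most once. This needs at most $3\cdot2^j$ leaves of $y_j$. Call the result $H'$, and put $z=y_0$.

The $\ell$-subdivision of $H'$ is the component of $s$ in a graph $G'$ compatible with $Q$. Indeed, on each pendant path used, we cut an edge outside $Q$ and regrow the far part from new nodes. The severed part stays as a separate component, with a new pendant node restoring the lost degree.

*Two travel times.* Consider the discrete-time walk on $H'$, and let $j$ be good.

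From $s$, the walk steps to $s_j$ and then to a child of $s_j$ with probability at least $1/(2D)$. Its depth then increases with probability $2/3$ at each step, so it reaches a hub before returning to $s_j$ with probability at least $1/2$. The corresponding walk on $\mathbb Z$ reaches $m_j$ in a time with mean $3m_j$ and variance $24m_j$. Chebyshev's inequality and the symmetry among hubs of one type give

$$\Pr_s\big(\text{the first hub visited is }y_j,\text{ at a time within }A\sqrt D\text{ of }24(2D-j)\big)\ge\frac1{8D}\cdot\frac{6\cdot2^j}B. \tag{21}$$

From $z$, the walk uses an edge from a hub to its parent within $60D$ steps with probability at most $60D\,2^{-D}$. Apart from this event, it can be coupled with the walk that ignores those edges. At even times that walk is at some $y_i$. Until it reaches $2D$, the index rises with probability $1/6$ and falls with probability $1/12$, except that it cannot fall below zero.

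The index is thus a random walk with drift $1/12$, minus its running minimum, and that minimum has a geometric tail. Kolmogorov's maximal inequality gives

$$\Pr_z\big(y_j\text{ is visited at a time within }A\sqrt D\text{ of }24j\big)\ge\tfrac12. \tag{22}$$

Let $p_k'$ be the vector (1) in $H'$. Split the walks from $s$ to $z$ at their first hub, and reverse the second part. Since $y_j$ has degree $6\cdot2^j+1$, (21) and (22) give

$$\sum_{|k-48D|\le2A\sqrt D}p_k'(z)\ge\sum_{j\text{ good}}\frac{6\cdot2^j}{8DB}\cdot\frac1{2(6\cdot2^j+1)}\ge\frac1{40B}. \tag{23}$$

*Passing to temperature $t$.* Run the continuous-time walk on $G'$. Record its position whenever it reaches a node of $H'$ other than the last one recorded. The record $Y$ is a simple random walk on $H'$. The intervals between records are independent of each other and of $Y$. Each is distributed as the time for a rate-one walk on $\mathbb Z$ to reach $\pm\ell$, which has mean $\ell^2$ and variance $O(\ell^4)$.

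Let $K$ be the number of intervals completed by time $t$. By Chebyshev's inequality, $|K-\tau|\le A\sqrt D$ with probability at least $1/2$. On that event, the choice of $D$ gives

$$48D-5A\sqrt D\le K\le48D-2A\sqrt D.$$

Put $f=\mathbb E\,p'_K$, and let $P'$ be the transition matrix of $H'$. By (23),

$$\sum_{0\le m\le7A\sqrt D}(P'^mf)(z)=\mathbb E\sum_{0\le m\le7A\sqrt D}p'_{K+m}(z)\ge\frac1{80B}.$$

So some node $y$ within distance $7A\sqrt D$ of $z$ in $H'$ has $f(y)\ge1/(640AB\sqrt D)$. As $D$ is large, $y$ and its incident edges belong to the new stars around $y_0,\dots,y_D$.

The event $Y_K=y$ has probability $d_yf(y)$. On this event, the walk at time $t$ is at distance less than $\ell$ from $y$ in $G'$. These nodes are all new, and their volume is less than $2\ell d_y$. One of them therefore has value at least $f(y)/(2\ell)$, which exceeds $\epsilon$ by (20). We conclude that

$$M_t(\epsilon)>\frac{DB\ell}4\ge\frac{c\sqrt\Lambda}\epsilon.\qquad∎$$

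### E Proof of Theorem 5

*Proof* If $d_s>1/\epsilon$, then $h_t<\epsilon$ everywhere by (1). Otherwise every node of $S\setminus\{s\}$ has $g_t>\eta$, so $\mathrm{vol}(S)\le1/\epsilon+1/\eta$. Outside $S$ we have $g_t\le3\eta$. Summing (14) with geometric weights gives

$$g_t(v)-g_t^S(v)=\mathbb E_v\big[(1-\alpha)^Tg_t(X_T);\,T<\infty\big]\le3\eta.$$

If $h_t(v)-h_t^S(v)$ exceeded $\epsilon/2$, Lemma 2 would bound it by $195\eta\sqrt{1+\log(4/\epsilon)}<\epsilon/2$, a contradiction. Hence

$$0\le h_t-h_t^S\le\epsilon/2. \tag{24}$$

The accuracy claim follows, since $\|\cdot\|_\infty\le\|\cdot\|_2$.

There are polynomials $q_m$ of degree at most $m$ such that²³,²⁴

$$\sup_{x\ge0}\big|e^{-x}-q_m\big((1+x/m)^{-1}\big)\big|=O(m2^{-m}).$$

Chebyshev interpolation on $[0,1]$ constructs such a polynomial with a further factor $O(\log m)$ in the error. Take $m=O(\log(2/\epsilon))$ and evaluate $q_m\big((I+tL_S/m)^{-1}\big)p_0$ by Horner's rule. The spectral theorem gives the accuracy required in step 5. Each of the $m$ linear systems becomes SDDM when its rows are multiplied by the degrees. Adding the cost of step 3 gives the running time. ∎

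### F Proof of Theorem 6

*Proof* Let $\Pi$ be the spectral projection of $L$ onto $[0,8\phi]$. Since $\langle1_U,L1_U\rangle=|\partial(U)|$, we have $\|(I-\Pi)1_U\|_2^2\le\mathrm{vol}(U)/8$. If $B\subseteq U$ has at least half the volume of $U$, then

$$\mathrm{vol}(B)=\langle1_B,1_U\rangle\le\|\Pi1_B\|_2\sqrt{2\,\mathrm{vol}(B)}+\mathrm{vol}(B)/2.$$

Thus $\|\Pi1_B\|_2^2\ge\mathrm{vol}(B)/8$, and

$$\langle1_B,e^{-tL}1_U\rangle\ge\langle1_B,e^{-tL}1_B\rangle\ge\sigma^{-\gamma}\,\mathrm{vol}(B)/8.$$

It follows that the seeds in $U$ with $\langle h_t,1_U\rangle<\sigma^{-\gamma}/8$ have less than half its volume.

For any other seed in $U$, (24) gives $\langle h_t^S,1_U\rangle\ge\sigma^{-\gamma}/16$, and so $\|h_t^S\|_2\ge\sigma^{-3/2}/16$. Write $R(f)=\langle f,Lf\rangle/\|f\|_2^2$. The function $r\mapsto\log\|h_r^S\|_2$ is convex, is nonpositive at zero, and has derivative $-R(h_r^S)$. Therefore

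$$R(h_t^S)\le t^{-1}\log(16\sigma^{3/2})\le44\phi/\gamma.$$

The numerical error $\epsilon^2/2$ is at most $\sqrt\phi\,\|h_t^S\|_2/2$, and $L$ has norm at most 2. Hence $R(|\hat h|)\le R(\hat h)\le C\phi/\gamma$.

By the sweep form of Cheeger's inequality, any nonzero $f\ge0$ has a nonempty level set $A$ in its support with $|\partial(A)|\le\sqrt{2R(f)}\,\mathrm{vol}(A)$. Apply this to $|\hat h|$. The bounds on volume and time follow from Theorem 5. ∎
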